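# Truly Asynchronous Threshold Logic Networks With and Without a Reset

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks of threshold logic units in which any set of units may update at any step, and which must reach the correct output from every initial configuration. We show that if such networks obey Dale's law (every unit is either purely excitatory or purely inhibitory), then at polynomial size they decide exactly P/poly, as acyclic circuits do. If a single connection may have the wrong sign, they decide exactly PSPACE/poly.

We also determine, for every Boolean map $f$, the least number of inhibitory units in a network that computes $f$, obeys Dale's law, and has excitatory inputs and outputs. It equals Markov's inversion complexity $M(f)$ for acyclic circuits. If the initial configuration may be prescribed, and the network must follow inputs that change finitely often at arbitrary times, the number is $\min\{M(f),4\}$.

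## 1 Introduction

Constructions of recurrent threshold logic networks usually depend on two kinds of global control. A *clock* tells the units when to update, and a *reset* puts all of them in prescribed states at the start. Orponen [13] showed that the clock can be dispensed with. His networks, however, sequence themselves by passing a token around, and a reset is used to ensure that there is exactly one token. The objection that he raises against a global clock applies equally to a global reset. Can a network do without both?

We show that the answer depends on the signs of the weights. A network obeys *Dale's law* if the connections leaving any one unit all have the same sign. This is a standard constraint in neural modeling. Up to a relabeling of states, it is also met by every circuit of AND, OR, NOT, NAND and NOR gates. Under parallel updates it is harmless, since each unit can be split into an excitatory and an inhibitory copy.

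With neither a clock nor a reset, we prove that a network obeying Dale's law can be replaced by an acyclic circuit of polynomial size (Theorem 1). Here asynchrony means that any set of units may update at any step, as long as no unit is neglected forever. Each hypothesis matters. Polynomial size networks decide all of PSPACE/poly if one connection may violate the law, or if a reset is provided, or if two units never update simultaneously (Theorem 2 and Corollary 3). In particular, the two forms of asynchrony that are interchangeable in [13] now differ in power, unless PSPACE ⊆ P/poly.

The same analysis tells exactly how much inhibition an asynchronous network needs. Markov [7] found the least number $M(f)$ of negations in an acyclic circuit for a Boolean map $f$. For instance, complementing $m$ inputs takes $\lceil\log_2(m+1)\rceil$ negations. Huffman [5] showed that circuits with feedback can manage with one, under a less demanding notion of correct operation than ours. For truly asynchronous networks that obey Dale's law and have excitatory inputs and outputs, we prove the following (Theorem 4).

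- Without a reset, exactly $M(f)$ inhibitory units are needed.
- With a reset, and inputs that may change finitely often at arbitrary times, exactly $\min\{M(f),4\}$ are needed.

The closest earlier collapse results concern cyclic circuits in which the wires, too, may hold outdated values. Stabilization can then be analyzed by three-valued simulation, whatever the gates are [3, 6, 10]. In the model of [13] a unit sees the current states of its neighbors, and by Corollary 3 no collapse independent of the signs is to be expected. Networks with no inhibition at all are known to admit short update sequences to a stable state [2, 8], although some of their update sequences simulate very general networks [9].

Our lower bounds use the return-point memory of monotone systems [14], and the idea of regarding inhibition as feedback around a monotone system [1]. Our constructions combine the twin units of [13], completion detection in the style of Muller and Bartky [11], and a ring with one distinguished unit in the style of Dijkstra [4].

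## 2 Preliminaries

A *net* consists of $n$ units with states $x_i\in\{0,1\}$ and $m$ input lines with values $u_l\in\{0,1\}$. A unit in state 1 is *firing*, and otherwise it is *silent*. An update of unit $i$ performs

$$x_i\leftarrow\Big[\sum_j w_{ij}x_j+\sum_l w'_{il}u_l\ge\theta_i\Big],$$

where the brackets denote a truth value. Every threshold function has integer weights of polynomially many bits [12], so the sizes of the weights will not concern us. Some units are designated as outputs, and $\operatorname{out}(x)$ is the vector of their states. A unit is *stable* if an update would not change it, and a configuration is stable if all units are.

A *schedule* specifies for each step a set of units, which then update simultaneously. We always require that every unit be updated infinitely often. The schedule is *sequential* if all the sets are singletons. A *round* is a time interval in which every unit is updated at least once.

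Let $f:\{0,1\}^m\to\{0,1\}^r$. A net *computes $f$ from* a configuration if the following holds when it is started there. For every schedule, and every sequence of inputs that is eventually constant with value $u$, the output is eventually constant with value $f(u)$. The net computes $f$ *with a reset* if it does so from some configuration, and *without a reset* if it does so from every configuration. Any restriction on the schedules will be stated explicitly.

In a *Dale net* each unit $j$ is either *excitatory* ($w_{ij}\ge0$ for all $i$) or *inhibitory* ($w_{ij}\le0$ for all $i$). The input lines and the output units are excitatory.

It is convenient to describe an inhibitory unit by the complement of its state. A configuration is then a pair $(y,z)$, where $y$ lists the excitatory states and $z$ the complemented inhibitory ones. The update rules take the form

$$y_i\leftarrow\Phi_i(y,z,u),\qquad z_i\leftarrow\Psi_i(y,z,u),$$

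where $\Phi$ is nondecreasing and $\Psi$ is nonincreasing in all arguments. Conversely, any threshold net whose units are *positive* (all incoming weights nonnegative) or *negative* (all incoming weights nonpositive), and whose outputs are positive, arises in this way from a Dale net. The negative units correspond to the inhibitory ones. We use this form throughout, and "on" and "off" refer to the variables $y$ and $z$.

Vectors are ordered componentwise. A *decrease* of $f$ along a chain of inputs is a pair of consecutive elements $u<v$ with $f(u)\not\le f(v)$. Let $d(f)$ be the largest number of decreases along a chain, and put

$$M(f)=\lceil\log_2(d(f)+1)\rceil .$$

Markov's theorem [7] states that $M(f)$ is the least number of NOT gates in an acyclic circuit for $f$ made of AND, OR and NOT gates and constants. Such a circuit, with positive units added to copy its outputs, is a Dale net that computes $f$ without a reset.

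Two simple facts will show that the rules in our constructions are threshold rules.

- If $e$ is a threshold function with nonnegative weights and $x$ is a variable, then so are $x\wedge e$ and $x\vee e$.
- Let $S$ be a linear form and $\alpha\ge\beta$. The rule $x\leftarrow[S+(\alpha-\beta)x\ge\alpha]$ turns $x$ on when $S\ge\alpha$, turns it off when $S<\beta$, and otherwise leaves it unchanged.

## 3 Dale Nets without a Reset

We shall see that when inhibition is slow, a Dale net can be caught in an oscillation in which all units that move at all move together.

Call $(y,z)$ *settled* for $u$ if $\Phi(y,z,u)=y$. Let $R_{z,u}(y)$ be the result of $n$ parallel updates of the positive units, with $z$ and $u$ held fixed. This is nondecreasing in $y$, $z$ and $u$. If $y\le\Phi(y,z,u)$, the iterates increase, and $R_{z,u}(y)$ is the least fixed point above $y$.

In particular, suppose that $(y,z)$ is settled for $u$ and $(z',u')\ge(z,u)$. Then $R_{z',u'}(y)\ge y$, and $(R_{z',u'}(y),z')$ is settled for $u'$. All such statements have duals, obtained by exchanging 0 and 1.

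A *sweep* consists of one simultaneous update of all negative units, followed by $n$ parallel updates of the positive units.

A *swing* for the input $u$ is a pair of settled configurations $B=(y^B,z^B)\le T=(y^T,z^T)$, its *ends*, with the following properties:

1. $R_{z^T,u}(y^B)=y^T$ and $R_{z^B,u}(y^T)=y^B$.
2. A negative unit that is on at both ends is stable at $T$, and one that is off at both ends is stable at $B$.

The remaining negative units are off at $B$ and on at $T$. We call them *free*. If no free unit is stable at one end, then a sweep takes that end to the other. If there are no free units, then $B=T$ is a stable configuration.

**Lemma 1.**

*(a) Suppose that $y_0\le\Phi(y_0,\mathbf 0,\mathbf 0)$. Put $y^T=R_{\mathbf 1,u}(y_0)$ and $y^B=R_{\mathbf 0,u}(y^T)$. Then $B(u)=(y^B,\mathbf 0)$ and $T(u)=(y^T,\mathbf 1)$ form a swing for $u$, and both are nondecreasing in $u$.*

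*(b) If $(B,T)$ is a swing for $u$, then no update under input $u$ leads out of the set $\{x:B\le x\le T\}$.*

*(c) Suppose that a free unit $i$ of this swing is stable at $T$. Let $z'$ be $z^B$ with unit $i$ turned on, and put $B'=(R_{z',u}(y^T),z')$. Then $(B',T)$ is a swing, with the same free units except $i$. The dual statement holds for a free unit that is stable at $B$.*

*Proof.* (a) Since $y_0\le\Phi(y_0,\mathbf 1,u)$, the configuration $T(u)$ is settled and $y^T\ge y_0$. Hence $B(u)$ is settled, and

$$y_0\le R_{\mathbf 0,\mathbf 0}(y_0)\le y^B\le y^T .$$

The map $R_{\mathbf 1,u}$ takes both $y_0$ and $y^T$ to $y^T$, so it also takes $y^B$ to $y^T$. Monotonicity in $u$ is inherited from $R$.

(b) If $B\le x\le T$, then $y^B\le\Phi(x,u)\le y^T$ and $\Psi(T,u)\le\Psi(x,u)\le\Psi(B,u)$. By the latter inequalities and property 2, the negative units that are not free are stable at $x$.

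(c) The configuration $B'$ is settled, and $B\le B'\le T$. Thus $R_{z^T,u}$ takes its positive part to $y^T$, as in (a). Property 2 follows from (b) and the assumption on $i$. ∎

We refer to the operation in (c) as *dropping* unit $i$.

**Lemma 2.** *Let $C$ be a chain of inputs. For each $u\in C$ let $(B(u),T(u))$ be a swing for $u$. Assume that both ends are nondecreasing in $u$, that $z^B$ and $z^T$ do not depend on $u$, and that there are $k$ free units. Suppose that for every $u\in C$, repeated sweeps from $T(u)$ make the output converge to $f(u)$. Then $f$ has at most $2^k-1$ decreases along $C$. The same holds if all the runs start from $B(u)$ instead.*

*Proof.* We prove both statements by induction on $k$. If $k=0$, then $f(u)=\operatorname{out}(T(u))$ is nondecreasing on $C$. For $k>0$ it suffices, by duality, to treat runs from $T(u)$.

Divide $C$ into three parts. Let $C_1$ consist of the inputs for which some free unit is stable at $T(u)$. Let $C_3$ consist of the other inputs for which some free unit is stable at $B(u)$, and let $C_2$ be the rest. Because $\Psi$ is nonincreasing, $C_1$ is an initial segment of $C$ and $C_3$ is a final segment.

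If $C_1$ is nonempty, choose a free unit that is stable at $T(u)$ for the largest $u\in C_1$. It is then stable at $T(u)$ for all $u\in C_1$. Dropping it preserves the assumptions of the lemma, so there are at most $2^{k-1}-1$ decreases within $C_1$.

For $u\in C_3$ the first sweep leads to $B(u)$. A free unit that is stable at $B(u)$ for the smallest $u\in C_3$ is stable there for all $u\in C_3$. We drop it and apply the induction hypothesis to the runs from $B(u)$. Thus there are at most $2^{k-1}-1$ decreases within $C_3$.

For $u\in C_2$ the run alternates between the two ends, and so

$$f(u)=\operatorname{out}(B(u))=\operatorname{out}(T(u)).$$

For every $u\in C$, Lemma 1(b) gives $\operatorname{out}(B(u))\le f(u)\le\operatorname{out}(T(u))$. It follows that no decrease involves an element of $C_2$.

At most one further decrease is possible, directly from $C_1$ to $C_3$. The total is at most $2(2^{k-1}-1)+1=2^k-1$. ∎

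Now start a Dale net with all units silent, that is, in the configuration $(y,z)=(\mathbf 0,\mathbf 1)$. Use the *slow inhibition schedule*, which makes $n$ parallel updates of the positive units and then repeats sweeps forever. The first $n$ steps lead to the end $T(u)$ of the swing in Lemma 1(a) with $y_0=\mathbf 0$.

Before each sweep, drop all free units that are stable at the current end. The sweep then leads to the other end of the reduced swing. If nothing is dropped before two consecutive sweeps, the run is periodic from the first of them on. With $k$ negative units, the periodic part therefore begins after at most $2k$ sweeps. This gives the following result.

**Theorem 1.** *Let $N$ be a Dale net of $n$ units, $k$ of them inhibitory. Start it with all units silent, and run it on a constant input under the slow inhibition schedule.*

*(a) After $n+2k(n+1)$ steps the run is periodic. The units that are not eventually constant all fire at some moment of each period, and are all silent at another.*

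*(b) If for every input $u$ the output converges to $f(u)$, then $f$ has an acyclic threshold circuit of $O(n^3)$ gates, and $k\ge M(f)$.*

*The conclusions of (b) hold, in particular, if $N$ computes $f$ without a reset. If the inhibitory units form no directed cycle of length at least two among themselves, it suffices that $N$ does so under sequential schedules.*

*Proof.* The two moments in (a) are the configurations $(y^T,z^B)$ and $(y^B,z^T)$ of the final swing. In (b), the output has its final value once the run is periodic, so unrolling the first $n+2k(n+1)$ steps gives the circuit. Lemma 2 gives $d(f)\le2^k-1$, that is, $k\ge M(f)$.

For the last assertion, replace each simultaneous update of the negative units by single updates, in an order where every unit precedes the other negative units that it reads. Replace each application of $R$ by $n$ sequential passes through the positive units. These passes move monotonically to the same fixed point. The resulting sequential run visits the ends of the same final swing. Both ends therefore have output $f(u)$, and by Lemma 1(b) the hypothesis of (b) holds. ∎

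By part (a), no Dale net can guarantee, from every initial configuration and under every schedule, that two given units keep switching but eventually never fire together. Thus a token passing mechanism of the usual kind cannot be made to start itself. Note also that the proof used only the monotonicity of $\Phi$ and $\Psi$. The bound $k\ge M(f)$ therefore holds for arbitrary nondecreasing and nonincreasing Boolean gates.

## 4 Nets with One Exceptional Connection

We turn to the constructions. Let $N$ be an arbitrary net of $n$ units, with parallel update map $F(\xi,u)$. We simulate it with three registers and a sequencer. Register indices are taken modulo 3.

### The registers

The sequencer has three positive units $a_0,a_1,a_2$ and three negative units $z_0,z_1,z_2$, whose rules are given later. For each input line we add a negative unit $\bar u_l\leftarrow\neg u_l$.

Both $F_i$ and $1-F_i$ are threshold functions. In each of them, express the variables that have negative weights by their complements. This gives threshold functions $e_i^b(\xi,\bar\xi,u,\bar u)$, for $b=0,1$, with nonnegative weights. When the barred arguments are the complements of the unbarred ones, $e_i^b=1$ if and only if $F_i(\xi,u)=b$.

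Register $j$ consists of $2n$ positive units $y^b_{j,i}$, and its *content* is the vector $y^1_j$. It is accompanied by $n$ negative units $c_{j,i}$. The rules are

$$c_{j,i}\leftarrow\neg\big(y^1_{j,i}\vee z_{j-1}\vee a_j\big),$$

$$y^b_{j+1,i}\leftarrow z_{j+1}\wedge\Big(y^b_{j+1,i}\vee\big(z_j\wedge(z_{j-1}\vee e_i^b(y^1_j,c_j,u,\bar u))\big)\Big).$$

For each output unit $i$ of $N$, the new net has an output unit that computes $y^1_{0,i}\vee y^1_{1,i}\vee y^1_{2,i}$.

Unit $a_j$ will observe the registers through the linear form

$$S_j=\sum_i c_{j,i}+(n+1)\sum_{i,b}y^b_{j+1,i},$$

which is always less than $K=2(n+1)^2$. We say that $S_j$ is *full* if $S_j\ge n(n+1)$. This holds exactly when at least $n$ units of register $j+1$ are on.

A *phase* is a maximal time interval in which $(z_0,z_1,z_2)$ is constant. We name it by the set of indices $j$ with $z_j=1$. The intended cyclic order of the phases is

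$$\{0,1\},\ \{1\},\ \{1,2\},\ \{2\},\ \{2,0\},\ \{0\}. \tag{1}$$

The first lemma shows that the registers never keep the sequencer waiting, whatever they contain.

**Lemma 3.** *Suppose that the input and the six sequencer units do not change. After two rounds the following hold, for as long as they remain unchanged.*

*(a) If $z_j=z_{j+1}=1$ and $a_j=0$, then $S_j$ is full.*

*(b) If $z_{j+1}=0$ and $a_j=1$, then $S_j=0$.*

*Proof.* (a) No unit of register $j+1$ can turn off. If $z_{j-1}=1$, all of them turn on. If $z_{j-1}=0$, register $j$ is constant, and after one round $c_j$ and $\bar u$ are the complements of $y^1_j$ and $u$. After the second round, at least one unit in each pair $y^0_{j+1,i},y^1_{j+1,i}$ is on.

(b) Every unit that occurs in $S_j$ is off after its first update. ∎

**Lemma 4.** *Suppose that from some time on the input is constant, the phases follow (1) without stopping, each phase $\{j,j+1\}$ contains a moment when $S_j$ is full, and each phase $\{j-1\}$ contains a moment when $S_j=0$.*

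*Then eventually each phase $\{j,j+1\}$ writes $F(\xi,u)$ into register $j+1$, where $\xi$ is the content of register $j$. If the output of $N$ converges to $f(u)$ from every configuration under parallel updates, then the output of the new net also converges to $f(u)$.*

*Proof.* Consider four consecutive phases $\{j-1\}$, $\{j-1,j\}$, $\{j\}$, $\{j,j+1\}$, late enough for the assumptions to hold and for $\bar u$ to be correct.

At some moment of the first phase $S_j=0$. Since $z_{j+1}=0$ in the first three phases, register $j+1$ is still entirely off when the fourth begins. Since $z_{j-1}=1$ in the first two phases, all $c_{j,i}$ are still off when the third begins.

In the third and fourth phases $z_j=1$ and $z_{j-1}=0$, so register $j$ has a constant content $\xi$. Hence $c_{j,i}$ can be on only if $\xi_i=0$. The functions $e_i^b$ are nondecreasing, so $y^b_{j+1,i}$ can turn on only if $b=F_i(\xi,u)$. As $S_j$ becomes full, all these $n$ units do turn on.

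Register $j+1$ keeps this content for the next two phases. After that its units can only turn off until it is written again. Eventually, then, some register holds an iterate of $F$ at every moment, and every unit $y^1_{j,i}$ that is on represents a 1 in one of the three most recent iterates. The claim about the output follows. ∎

### The sequencer

Let $z_j\leftarrow\neg a_j$. Give each unit $a_j$ the following *control signals*:

| Unit | Control signals |
|---|---|
| $a_1$ | $z_2$ |
| $a_2$ | $z_0,\ z_2,\ a_1$ |
| $a_0$ | $z_1,\ z_0,\ a_2,\ 1-a_1$ |

Unit $a_j$ turns on when all its control signals are 1 and $S_j$ is full. It turns off when all its control signals are 0 and $S_j=0$. Otherwise it keeps its state. This is a threshold rule in the linear form $S_j+K\cdot(\text{sum of the control signals})$. The signal $1-a_1$ is a negative connection from the excitatory unit $a_1$, and it is the only violation of Dale's law in the net.

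To analyze the sequencer, put

$$(v_0,\dots,v_5)=(a_0,\ 1-z_0,\ 1-a_2,\ z_2,\ a_1,\ 1-z_1).$$

Apart from the conditions on $S_j$, the rules say the following.

- For $h\ge1$, $v_h$ changes only by taking the value of $v_{h-1}$.
- In addition, $v_2$ changes only when $v_2=v_3=v_4$.
- $v_0$ changes only when $v_0=v_1=v_2=v_4=v_5$.

We first show that, under a constant input, some sequencer unit changes in any three consecutive rounds. Suppose not. Then $z_j=1-a_j$ for all $j$, which means that $v_1=v_0$, $v_3=v_2$ and $v_5=v_4$.

If $v_4\ne v_3$, the control signal of $a_1$ permits a change. If $v_4=v_3$ but $v_2\ne v_1$, the control signals of $a_2$ do. Otherwise all $v_h$ are equal, and the control signals of $a_0$ do. For the unit $a_j$ in question we have $z_{j+1}=z_j=1-a_j$. By Lemma 3 it changes by the end of the third round, a contradiction.

For $h\ge1$, the variable $v_h$ changes at most once more than $v_{h-1}$ does. Hence $v_0$ changes infinitely often, and its second change comes within a constant number of rounds.

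Each change of $v_0$ requires $v_2=v_0$. So $v_2$ changes between the first two changes of $v_0$, and at that moment $v_2=v_3=v_4$. From then on, the triple $(v_2,v_3,v_4)$ can only move around the cycle

$$000,\ 100,\ 110,\ 111,\ 011,\ 001,$$

because in each of these states just one of its members is permitted to change. In all six states $v_2=v_4$ implies $v_2=v_3$. Therefore all six $v_h$ are equal when $v_0$ is about to change for the second time.

Afterwards only one sequencer unit at a time is permitted to change, in the cyclic order $v_0,\dots,v_5$. In the original variables, the phases follow (1), with $a_j$ turning on in phase $\{j,j+1\}$ and turning off in phase $\{j-1\}$. The assumptions of Lemma 4 are thus met. A simulated step takes four changes in the sequencer, and hence at most twelve rounds.

If a reset is available, we omit the signal $1-a_1$ and start with all $v_h=0$. The sequencer units then change in the same cyclic order, however the input varies. They keep changing once the input is constant, so Lemma 4 applies again.

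### Sequential updates

When only one unit updates at a time, mutual inhibition can replace the exceptional connection. We keep the registers, and use the sequencer rule

$$z_j\leftarrow\neg\operatorname{maj}(z_{j-1},z_{j+1},a_j).$$

For $a_j$ we use the linear form

$$L_j=2K(3z_{j+1}+2z_{j-1}+z_j)+Ka_{j-1}+S_j .$$

Unit $a_j$ turns on when $L_j\ge9K+n(n+1)$, and turns off when $L_j\le4K$. The result is a Dale net, in which $a_j$ behaves as follows.

| Phase | Effect of updating $a_j$ |
|---|---|
| $\{j,j+1\}$ | turns on if $a_{j-1}=1$ and $S_j$ is full; otherwise unchanged |
| $\{j+1\}$ | unchanged |
| $\{j+1,j-1\}$ | set to 1 |
| $\{j-1\}$ | turns off if $a_{j-1}=0$ and $S_j=0$; otherwise unchanged |
| $\{j-1,j\}$ | unchanged |
| $\{j\}$ | set to 0 |

If the three $z_j$ are equal, the first update of one of them makes them unequal, and a single update can never make them equal again. From then on the net moves forward or backward along the cycle (1).

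Number the positions of this cycle by $\ell$ modulo 6. Let $z_j$ be the unit that changes in the forward move from position $\ell$. Let $P_\ell$ be the statement that $a_j$ has the value calling for this change. Then $P_{\ell+3}$ is the negation of $P_\ell$. At position $\ell$, a forward move is enabled exactly when $P_\ell$ is true, and a backward move exactly when $P_{\ell-1}$ is false. The table shows that at position $\ell$:

- $P_{\ell-1}$ does not change.
- $P_{\ell-2}$ is true after any update of its unit.
- $P_\ell$ can only become true. It does so when its unit is updated while $P_{\ell-2}$ and the relevant condition on $S_j$ hold.

The net cannot stay at position $\ell$ forever. If it did, $P_{\ell-2}$ would become true, then $P_\ell$ would become true by Lemma 3, and a forward move would follow.

Nor can it make four backward moves in a row, say from $\ell+1$ to $\ell-3$. The first of these needs $P_\ell$ false and the fourth needs $P_\ell$ true. Of the positions $\ell,\ell-1,\ell-2$ visited in between, only $\ell$ allows $P_\ell$ to become true, and only while $P_{\ell-2}$ is true. But then $P_{\ell-2}$ stays true at positions $\ell$ and $\ell-1$, which rules out the third move.

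So a forward move occurs. On arrival at $\ell$ by a forward move $P_{\ell-1}$ is true, and hence all later moves are forward too. After three forward moves, $P_{\ell-3}$ is still true on arrival at $\ell$, so $P_\ell$ is false. The condition on $S_j$ must therefore be met before the position is left. Once more the assumptions of Lemma 4 hold.

We have proved the following.

**Theorem 2.** *Let $N$ be any net of $n$ units that computes $f:\{0,1\}^m\to\{0,1\}^r$ without a reset under the parallel schedule. Then there are nets of $9n+m+r+6$ units of each of the following kinds:*

*(a) A net that is a Dale net except for one connection, and computes $f$ without a reset under all schedules. A constant number of rounds after the last change of the input, it simulates one step of $N$ in at most twelve rounds.*

*(b) A Dale net that computes $f$ with a reset under all schedules.*

*(c) A Dale net that computes $f$ without a reset under all sequential schedules.*

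A family of nets, one for each input length, *decides* a language if its members compute the characteristic function of the language.

**Corollary 3.** *Polynomial size families of nets decide exactly the following classes.*

| Nets | Schedules | Reset | Class |
|---|---|---|---|
| Dale | all | no | P/poly |
| Dale, no inhibitory cycle of length at least two | sequential | no | P/poly |
| Dale except for one connection | all | no | PSPACE/poly |
| Dale | all | yes | PSPACE/poly |
| Dale | sequential | no | PSPACE/poly |

*Proof.* The first two rows follow from Theorem 1 and the fact that acyclic circuits are Dale nets. For the upper bounds in the other rows, simulate $2^n$ sequential passes through the units in polynomial space. The run is then periodic, so its output is final.

For the converse, take a polynomial space machine with polynomial advice. Encode its configurations by $s$ bits, so that it halts within $2^s-1$ steps, and let halting configurations be their own successors. Define a map $G$ on triples consisting of an $s$-bit counter, an $s$-bit configuration and an answer bit. The map always increments the counter modulo $2^s$.

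- If the counter was nonzero, $G$ advances the configuration by one step and keeps the answer bit. Invalid encodings are treated arbitrarily.
- If the counter was zero, $G$ records in the answer bit whether the configuration is accepting. It then loads the initial configuration for input $u$.

From any triple, the answer bit is permanently correct after the counter has passed zero twice.

The map $G$ has a circuit of polynomial size. Arrange it in $D$ layers, each reading only the preceding layer and the input lines, and let the first layer read the last. Under parallel updates, the state of the last layer at time $t+D$ is $G$ applied to its state at time $t$. The unit holding the answer bit is therefore eventually correct from every configuration, and Theorem 2 applies. ∎

## 5 Dale Nets with a Reset

### Four inhibitory units suffice

We construct a net that complements $m$ inputs, and whose only negative units are four NOT gates. It tracks the number $|u|$ of ones in the input by repeated comparisons. Three of the NOT gates run the sequencer, and the fourth reports negative answers.

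If the input changes during a comparison, both answers may get recorded. For this reason each comparison is followed by a second use of the fourth gate, which selects one of the answers.

We use symbols $p$ for $0\le p\le2m+1$, symbols $p^+$ for $0\le p\le2m$, and symbols $p^-$ for $1\le p\le 2m+1$. Each of three registers has a positive unit $y_{j,q}$ for every symbol $q$. We identify a register with the set of symbols whose units are on. Define

$$\tau=\Big[\,|u|+\sum_p\big(m+1-\lceil p/2\rceil\big)\,y_{0,p}+(m+1)\sum_p y_{0,p^+}\ge m+1\Big].$$

If register 0 is $\{p\}$, then $\tau=[\,|u|\ge\lceil p/2\rceil\,]$. If register 0 is a subset of $\{p^+,p^-\}$, then $\tau=y_{0,p^+}$ regardless of the input. We add a positive unit $g\leftarrow z_2\vee\tau$ and a negative unit $\bar g\leftarrow\neg g$.

The register rule is

$$y_{j+1,q}\leftarrow z_{j+1}\wedge\big(y_{j+1,q}\vee(z_j\wedge e_{j+1,q})\big),$$

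with the following conditions, in which units for nonexistent symbols count as 0:

$$e_{1,p^+}=y_{0,p}\wedge[\,|u|\ge\lceil p/2\rceil\,],\qquad e_{1,p^-}=y_{0,p}\wedge\bar g,$$

$$e_{1,p}=y_{0,(p-1)^+}\vee\big(y_{0,(p+1)^-}\wedge\bar g\big),$$

$$e_{2,q}=y_{1,q}\wedge g,\qquad e_{0,q}=y_{2,q}.$$

In the sequencer, $z_j\leftarrow\neg a_j$. Unit $a_j$ turns on when $z_{j+1}=1$ and register $j+1$ is nonempty. It turns off when $z_{j+1}=0$, register $j+1$ is empty and, in the case $j=0$, also $\bar g=0$. As in Section 4, these are threshold rules with nonnegative weights.

Initially $z_0,z_1,a_2,g$ and $y_{0,0}$ are on, and all other units are off. Since $a_j$ changes only by taking the value of $z_{j+1}$, the phases follow (1). Register $j+1$ is empty at the start of phase $\{j,j+1\}$, nonempty at its end, and constant during the next two phases.

We claim that $g=1$ and $\bar g=0$ at the start of every phase $\{0\}$. Indeed, phase $\{1,2\}$ cannot end before $g$ has been on during it, and $z_2$ then keeps $g$ on until phase $\{0\}$ begins. Phase $\{2\}$ cannot end before $\bar g$ is off, and $g$ then keeps it off. So in phases $\{0\}$ and $\{0,1\}$, unit $\bar g$ can be on only after $\tau$ has been 0 during these two phases. The same is true of the initial phase.

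It follows that register 1 is written as follows.

- If register 0 is $\{p\}$, register 1 becomes a nonempty subset of $\{p^+,p^-\}$. If the input is constant during the two phases, this subset is $\{p^+\}$ for $p\le2|u|$, and $\{p^-\}$ otherwise.
- If register 0 is $\{p^+\}$ or $\{p^+,p^-\}$, then $\bar g$ stays off and register 1 becomes $\{p+1\}$.
- If register 0 is $\{p^-\}$, register 1 becomes $\{p-1\}$.

Registers 2 and 0 each receive a nonempty subset of the preceding register. Hence these cases are exhaustive, however the input varies.

Once the input is constant, no phase lasts forever. In phase $\{0,1\}$, if $\tau=1$, some condition $e_{1,q}$ holds already. If $\tau=0$, then $g$ turns off and $\bar g$ turns on, after which one holds. In phase $\{1,2\}$ unit $g$ turns on and register 1 is copied. In phase $\{2,0\}$ register 2 is copied. In the remaining phases the required register is emptied, and in phase $\{2\}$ unit $\bar g$ turns off.

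Thus $p$ moves toward $2|u|$, and finally alternates between $2|u|$ and $2|u|+1$. Eventually every symbol $p$ or $p^\pm$ present in a register has $\lfloor p/2\rfloor=|u|$. At every moment some symbol is present.

For $0\le h<m$, add a unit $s_h$ that computes the OR of all register units whose symbols have $\lfloor p/2\rfloor\le h$. Eventually $\sum_h s_h=m-|u|$. So the positive unit with the rule

$$\Big[\sum_{l\ne i}u_l+\sum_h s_h\ge m\Big]$$

converges to $1-u_i$. The net has $O(m)$ units. Any map $f$ is now obtained by adding an acyclic circuit of AND and OR gates that reads the inputs and their complements.

### Three inhibitory units gain nothing from a reset

**Lemma 5.** *If a Dale net with $k\le3$ inhibitory units computes $f$ with a reset, then $d(f)\le2^k-1$.*

*Proof.* Form a directed graph on the configurations, with an arc for every update of any set of units under any input. Let $\mathcal A$ be a strongly connected component that is reachable from the initial configuration and has no outgoing arcs. The net computes $f$ from every configuration in $\mathcal A$.

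Replace the negative units that are constant on $\mathcal A$ by constants. This does not alter the behavior on $\mathcal A$ and can only lower $k$. So we may assume that each negative unit turns on along some arc of $\mathcal A$, and off along another.

Any configuration can be settled without changing $z$. First iterate $y\mapsto y\vee\Phi(y,z,u)$ for $n$ steps, which gives $\Phi(y,z,u)\le y$, and then apply $R_{z,u}$. These are legal updates, and the result is nondecreasing in $u$.

*Case 1: some configuration in $\mathcal A$ has $z=\mathbf 0$ or $z=\mathbf 1$.*

Suppose it has $z=\mathbf 1$, and settle it under the input $\mathbf 1$. No sequence of updates, under any inputs, can lead outside the set of configurations below the result $T^*$. Hence $T^*$ is the greatest element of $\mathcal A$. Every negative unit turns off somewhere in $\mathcal A$, so $\Psi(T^*,\mathbf 1)=\mathbf 0$. Thus $\mathcal A$ contains a configuration with $z=\mathbf 0$ in either event.

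By the dual argument, $\mathcal A$ contains a configuration $(y_0,\mathbf 0)$ that is settled for the input $\mathbf 0$, and it also contains $(y_0,\mathbf 1)$. The ends $T(u)$ that Lemma 1(a) constructs from $y_0$ therefore lie in $\mathcal A$. Lemma 2 gives $d(f)\le2^k-1$.

*Case 2: there is no such configuration.*

Then $k\ge2$. A unit that can change can also change alone, which excludes $k=2$. So $k=3$.

Call a configuration in $\mathcal A$ *high* if two negative units are on, and *low* if one is. In a high configuration, under any input, the negative unit that is off is stable, and at most one of the other two is unstable. Otherwise one step would lead to Case 1. The dual holds for low configurations.

Let $H$ be the set of inputs for which some high configuration in $\mathcal A$ is stable. Suppose that $(y,z)$ is such a configuration for $v$, and let $u\le v$. Then $(R_{z,u}(y),z)$ lies in $\mathcal A$, is below $(y,z)$, and is settled for $u$. Its two negative units that are on are stable because $\Psi$ is nonincreasing, and the third is always stable. Hence

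$$u\le v,\ v\in H\quad\Longrightarrow\quad u\in H\ \text{ and }\ f(u)\le f(v). \tag{2}$$

Dually, let $L$ be the set of inputs for which some low configuration in $\mathcal A$ is stable. Then

$$u\le v,\ u\in L\quad\Longrightarrow\quad v\in L\ \text{ and }\ f(u)\le f(v). \tag{3}$$

Next let $u\le v$, with $u\notin H$ and $v\notin L$. Settle one and the same configuration of $\mathcal A$ under $u$ and under $v$. This gives configurations $x_u\le x_v$ with the same $z$.

If they are high, then $x_u$ is not stable, so one of its negative units can turn off. The same unit can turn off at $x_v$, and it is the only unstable unit in either configuration. If they are low, then some negative unit can turn on at $x_v$. It can also turn on at $x_u$, and again it is the only unstable unit in either.

In both cases a sweep produces two settled configurations that have the same $z$ and are ordered as before. Repeating this forever shows that $f(u)\le f(v)$.

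Consequently, every decrease $u<v$ has $u\in H$ or $v\in L$. By (2) and (3), it also has $v\notin H$ and $u\notin L$. A chain leaves $H$ at most once and enters $L$ at most once. Thus $d(f)\le2\le2^3-1$. ∎

**Theorem 4.** *For every Boolean map $f$, the least number of inhibitory units in a Dale net that computes $f$ under all schedules is*

*(a) $M(f)$ without a reset;*

*(b) $\min\{M(f),4\}$ with a reset, where the input may change finitely often at arbitrary times.*

*Proof.* Markov's circuits give the upper bound $M(f)$ in both cases. The construction above gives the upper bound 4 in (b). The lower bounds are Theorem 1 and Lemma 5. ∎

For example, with a reset, three inhibitory units can complement seven inputs and no more, whereas four can complement any number.

## 6 Conclusion

Threshold logic networks can perform general polynomial space computations with neither a clock nor a reset, and one violation of Dale's law is enough for this. If the law holds throughout and simultaneous updates are allowed, feedback gives no more than a polynomial saving in size and no saving in inhibitory units. A reset, on the other hand, bounds the number of inhibitory units required by four.

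Two questions remain. Theorem 1 provides an acyclic circuit of polynomial size and, through Markov's theorem, one with at most $k$ negations. We have not shown that a single circuit can have both properties. Also, our constructions are asymmetric. For a symmetric net with nonnegative diagonal that computes without a reset, a stable configuration exists and certifies the output, so polynomial size families decide only languages in NP/poly ∩ coNP/poly. We have not determined their exact power when both signs and simultaneous updates are allowed.

## References

[1] D. Angeli and E. D. Sontag. Monotone control systems. *IEEE Trans. Automatic Control* 48 (2003), 1684–1698.

[2] J. Aracena, M. Gadouleau, A. Richard and L. Salinas. Fixing monotone Boolean networks asynchronously. *Information and Computation* (2020), article 104540.

[3] J. A. Brzozowski and C.-J. H. Seger. *Asynchronous Circuits*. Springer, 1995.

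[4] E. W. Dijkstra. Self-stabilizing systems in spite of distributed control. *Comm. ACM* 17 (1974), 643–644.

[5] D. A. Huffman. Combinational circuits with feedback. In A. Mukhopadhyay (ed.), *Recent Developments in Switching Theory*, 27–55. Academic Press, 1971.

[6] S. Malik. Analysis of cyclic combinational circuits. *IEEE Trans. Computer-Aided Design* 13 (1994), 950–956.

[7] A. A. Markov. On the inversion complexity of a system of functions. *J. ACM* 5 (1958), 331–334.

[8] T. Melliti, D. Regnault, A. Richard and S. Sené. On the convergence of Boolean automata networks without negative cycles. In *Proc. Automata 2013*, LNCS 8155, 124–138. Springer, 2013.

[9] T. Melliti, D. Regnault, A. Richard and S. Sené. Asynchronous simulation of Boolean networks by monotone Boolean networks. arXiv:1606.05172, 2016.

[10] M. Mendler, T. R. Shiple and G. Berry. Constructive Boolean circuits and the exactness of timed ternary simulation. *Formal Methods in System Design* 40 (2012), 283–329.

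[11] D. E. Muller and W. S. Bartky. A theory of asynchronous circuits. In *Proc. Int. Symp. on the Theory of Switching*, 204–243. Harvard University Press, 1959.

[12] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

[13] P. Orponen. Computing with truly asynchronous threshold logic networks. *Theoretical Computer Science* 174 (1997), 123–136.

[14] J. P. Sethna, K. Dahmen, S. Kartha, J. A. Krumhansl, B. W. Roberts and J. D. Shore. Hysteresis and hierarchies: dynamics of disorder-driven first-order phase transformations. *Phys. Rev. Lett.* 70 (1993), 3347–3350.
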